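\documentclass[a4paper,reqno]{amsart}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\title[Non-compact stabilizers and the expressivity of GCNNs]{Non-compact Stabilizers and the Expressivity of\\ $G$-equivariant Convolutional Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine what $G$-equivariant convolutional neural networks (GCNNs) can express on a homogeneous space $\M=G/H$ whose stabilizer $H$ need not be compact. For every connected real algebraic homogeneous space on which $G$ acts with compact kernel, unimodular or not, we prove a dichotomy: either GCNNs approximate all continuous equivariant maps between square-integrable fields, or every GCNN is identically zero. The first alternative holds exactly when the overlap of each compact set with its translates is square-integrable on $G$. For reductive $G$, the same criterion decides whether convolutional layers are dense among the equivariant layers or all vanish. If $H$ is also reductive, it is the strict form of the Benoist--Kobayashi temperedness inequality. For steerable CNNs it is the convergence of an explicit integral, and it fails on Minkowski space of every dimension at least three.
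\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

A standard way to build a symmetry into a neural network is to let its linear layers be convolutions. For data on a homogeneous space $\M=G/H$, this leads to \emph{$G$-equivariant convolutional neural networks (GCNNs)} \cite{CW,CGW}. The design rests on the principle that little is lost, because equivariant linear maps are essentially convolutions \cite{KT,CGW}.

Aronsson \cite{A} examined this principle for bounded operators between square-integrable sections of homogeneous vector bundles, assuming that $G$ is unimodular and $H$ is compact. He observed that it is not literally true, and proved that it holds for layers that map into a reproducing kernel Hilbert space (RKHS). He also asked what the restriction to convolutional layers costs in expressivity, and proposed going beyond unimodular groups and a fixed homogeneous space.

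Many symmetries of interest have \emph{non-compact stabilizers}. Examples are the scale and affine symmetries of images \cite{Bekkers,MF} and the Lorentz symmetry of spacetime \cite{Zhdanov,Garbarz}. The constraint that makes a kernel equivariant can often still be solved. However, it now spreads the kernel along unbounded $H$-orbits, and it is not clear whether any solution defines an operator.

In this paper, we show that the restriction to convolutions costs either nothing or everything. The deciding quantity is the \emph{overlap} of a compact set $C\subseteq\M$ with its translates. When $\M$ has an invariant measure, this is the function
\begin{equation}
c_C(g)=\mathrm{vol}(gC\cap C).
\end{equation}
Suppose that $\M$ is connected and real algebraic, and that $G$ acts with compact kernel. We obtain three results.
\begin{itemize}
\item If $c_C\in L^2(G)$ for every $C$, then GCNNs approximate every continuous equivariant map, linear or not, uniformly on compact sets. Otherwise every GCNN on $\M$ is zero, even if its hidden layers are lifted to $G$ (Theorem \ref{thm:main}).

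\item If $G$ is reductive, the dichotomy holds for single layers: either all $G$-equivariant layers are strong limits of convolutional layers, or there is no nonzero convolutional layer (Theorem \ref{thm:reductive}). For reductive $H$, an inequality between weights decides which case occurs (Corollary \ref{cor:BK}).

\item For steerable CNNs, where $G=\R^d\rtimes H$, the criterion is
\[
\int_H\det(1+hh^T)^{-1/2}\dd h<\infty
\]
(Theorem \ref{thm:affine}). It holds for the Minkowski plane. It fails for all higher Minkowski spaces and for the similarity, affine and Galilei groups. There is also a space on which GCNNs are universal although every convolutional layer from the space to itself is zero (Example \ref{ex:lifting}).
\end{itemize}

Let us relate this to earlier work. The correspondence between layers and kernels in \cite{CGW} assumes that the layer is an integral operator, and \cite{JW} widens it to distributional kernels. Fluhr \cite{Fluhr} points out that the usual kernel constraint is too strict for non-compact stabilizers, and proposes a weaker one for compactly supported filters acting on continuous sections. Universality theorems are known for translations and planar motions \cite{Yarotsky}, in the supremum norm in the presence of an invariant measure \cite{KS}, and for outputs that are functions on $G$ \cite{SII}. To our knowledge, no previous result decides when convolutions into $G/H$ exist. The overlap function itself is central to the work of Benoist and Kobayashi on temperedness \cite{BK}, and Maeda and Oshima \cite{MO} use its square-integrability to embed $L^2(G/H)$ in $L^2(G)$ for reductive pairs.

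The hardest step is to show that one nonzero convolution forces square-integrable overlaps (Theorem \ref{thm:necessity}). Its kernel is only measurable, and may be supported on pairs of points with non-compact stabilizers. We handle this with a Kakeya-type inequality for semialgebraic families of translates, adapting an idea of Katz and Rogers \cite{KR}.

Section \ref{sec:foundations} sets up layers and networks over general homogeneous spaces and collects the semialgebraic geometry we need. Section \ref{subsec:vanishing} proves that the criterion is necessary, and Section \ref{subsec:universal} proves that it is sufficient. Section \ref{subsec:single} treats single layers for reductive and affine groups. We close with a discussion in Section \ref{sec:discussion}.

\section{Foundations for general stabilizers}\label{sec:foundations}

In this section, we extend the setting of \cite{A} to arbitrary closed subgroups and determine which kernels give convergent integrals.

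\subsection{Homogeneous vector bundles and overlaps}

Let $G$ be a second countable Lie group with left Haar measure, and let $H\leq G$ be closed. We give $\M=G/H$ a smooth positive density, chosen to be invariant when possible, and write $|C|$ for the measure of a set $C$. Let $j(g,x)>0$ be the Jacobian of $g$ at $x$, so that
\begin{equation}
\int_\M u(gx)j(g,x)\dd x=\int_\M u(x)\dd x,\qquad j(gg',x)=j(g,g'x)j(g',x).
\end{equation}
Suppose that $y_0\in\M$ has stabilizer $L$ and that $\gamma:\M\to G$ satisfies $\gamma(y)y_0=y$. For a suitable left Haar measure on $L$, we have the \emph{quotient integral formula}
\begin{equation}\label{eq:qif}
\int_G F(g)\dd g=\int_\M\int_L\frac{F(\gamma(y)l)}{j(\gamma(y)l,y_0)}\dd l\dd y,\qquad F\geq0.
\end{equation}
Indeed, the right side is independent of $\gamma$ and defines a left-invariant Radon measure.

A finite-dimensional unitary representation $(\sigma,V_\sigma)$ of $H$ defines a homogeneous Hermitian vector bundle $E_\sigma=G\times_\sigma V_\sigma$. All bundles below are of this kind. We write $\Gamma_c(E_\sigma)$ for the compactly supported continuous sections and $L^2(E_\sigma)$ for the square-integrable ones. The unitary \emph{induced representation} on $L^2(E_\sigma)$ is
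\begin{equation}
(\pi(g)s)(x)=j(g^{-1},x)^{1/2}\,g\cdot s(g^{-1}x).
\end{equation}
We use the letter $\pi$ for every bundle, so that $|\pi(g)s|=\pi(g)|s|$ pointwise. For nonnegative measurable functions, the pairing $\langle u,v\rangle=\int uv$ is allowed to be infinite.

\begin{definition}
The \emph{overlap function} of a compact set $C\subseteq\M$ is
\begin{equation}
c_C(g)=\langle 1_C,\pi(g)1_C\rangle .
\end{equation}
We say that $\M$ has \emph{square-integrable overlaps} if $c_C\in L^2(G)$ for every compact $C$.
\end{definition}

This property does not depend on the density. It always holds when $H$ is compact, since $c_C$ then has compact support.

\begin{lemma}\label{lem:test}
Let $b\geq0$ be a measurable function on $\M$ that is not almost everywhere zero. If $g\mapsto\langle1_C,\pi(g)b\rangle$ lies in $L^2(G)$ for every compact $C$, then $\M$ has square-integrable overlaps.
\end{lemma}

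\begin{proof}
After decreasing $b$, we may assume it is bounded, Borel and compactly supported. Take a nonzero $\psi\geq0$ in $C_c(G)$ and put $b'=\int\psi(u)\pi(u)b\dd u$. This function is nonzero, and it is continuous because
\[
j(g,x)^{1/2}b'(gx)=\int_G\psi(gu)(\pi(u)b)(x)\dd u .
\]
Right translations by elements of a compact set are uniformly bounded on $L^2(G)$. Hence $b'$ and its translates satisfy the hypothesis. Finally, $1_C$ is dominated by a finite sum of multiples of translates of $b'$.
\end{proof}

\subsection{Convolutions and networks}

Let $E_\rho$ be a bundle over a homogeneous $G$-space $\N$, and let $E_\sigma$ be a bundle over $\M$. As in \cite{A}, a \emph{$G$-equivariant layer} is a bounded linear map $L^2(E_\rho)\to L^2(E_\sigma)$ that commutes with $\pi$.

\begin{definition}\label{def:conv}
A \emph{kernel} is a Borel family of linear maps $\kappa(x,y):(E_\rho)_y\to(E_\sigma)_x$ with
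\begin{equation}\label{eq:kernel}
j(g,x)^{1/2}j(g,y)^{1/2}\kappa(gx,gy)=g\,\kappa(x,y)\,g^{-1}
\end{equation}
for all $g\in G$, $x\in\M$, $y\in\N$. It defines a \emph{convolution from $\N$ to $\M$} if, for every $s\in L^2(E_\rho)$, the integral
\begin{equation}
[\kappa\star s](x)=\int_\N\kappa(x,y)s(y)\dd y
\end{equation}
converges absolutely for almost every $x$. A \emph{convolutional layer} is a convolution that is a bounded operator $L^2(E_\rho)\to L^2(E_\sigma)$.
\end{definition}

\begin{remark}
Convolutional layers are exactly the $G$-equivariant layers that are integral operators. Indeed, \eqref{eq:kernel} gives equivariance by a change of variables. Conversely, an integral operator determines its kernel almost everywhere \cite{HS}, so equivariance gives \eqref{eq:kernel} almost everywhere for each $g$. By Fubini's theorem, for almost every $(x,y)$ the function $g\mapsto j(g,x)^{1/2}j(g,y)^{1/2}g^{-1}\kappa(gx,gy)g$ equals $\kappa(x,y)$ almost everywhere. Redefine $\kappa(x,y)$ as the essential value of this function where it is essentially constant, and as zero elsewhere. Then \eqref{eq:kernel} holds identically. In particular, Definition \ref{def:conv} agrees with the definition in \cite{A} in the setting of that paper.
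\end{remark}

The pointwise norm $k(x,y)=\|\kappa(x,y)\|$ is a nonnegative scalar kernel, and it alone decides convergence. The averaging argument below is in the spirit of Stein's maximal principle \cite{Stein}.

\begin{lemma}\label{lem:convergence}
A kernel $\kappa$ defines a convolution if and only if the function
\begin{equation}
k_C(y)=\int_Ck(x,y)\dd x
\end{equation}
belongs to $L^2(\N)$ for every compact $C\subseteq\M$.
\end{lemma}

\begin{proof}
Sufficiency follows from the identity $\int_C k\star|s|=\langle k_C,|s|\rangle$.

Suppose that $\kappa$ defines a convolution. Applying it to the sections $fe_i$, where $(e_i)$ is a Borel orthonormal frame, shows that $k\star f$ is finite almost everywhere for every $f\geq0$ in $L^2(\N)$. Fix such an $f$ and a compact set $C$ of positive measure. Choose $\psi\geq0$ in $C_c(G)$ such that $C\subseteq\{gx:\psi(g)>0\}$ for all $x\in C$. The function $f'=\int\psi(g)\pi(g^{-1})f\dd g$ belongs to $L^2(\N)$. For $x\in C$, equivariance and \eqref{eq:qif} give
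\[
[k\star f'](x)=\int_G\psi(g)j(g,x)^{1/2}[k\star f](gx)\dd g=\int_\M q_x(x')[k\star f](x')\dd x',
\]
where $q_x\geq0$ is continuous and is positive on $C$. The left side is finite for some $x\in C$. Hence $\langle k_C,f\rangle=\int_Ck\star f<\infty$. Since $f$ was arbitrary, $k_C\in L^2(\N)$.
\end{proof}

Implementations often lift their features from $\M$ to $G$, or to a quotient by a compact subgroup, and project back at the end. We include this in the definition of a network.

\begin{definition}\label{def:GCNN}
A \emph{GCNN on $\M$} is a map $L^2(E_\rho)\to L^2(E_\sigma)$, between bundles over $\M$, that is a finite composition of convolutions and equivariant pointwise maps and ends with a convolution. Each hidden bundle lies over $\M$ or over a space $G/K$ with $K$ compact. All hidden features are required to be square-integrable.
\end{definition}

\subsection{Algebraic homogeneous spaces}

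\begin{definition}
A homogeneous $G$-space $\M$ is \emph{algebraic} if $G$ is a closed semialgebraic subgroup of some $GL(n,\R)$, the space $\M$ is a connected smooth semialgebraic submanifold of a Euclidean space, and the action is semialgebraic.
\end{definition}

By Chevalley's theorem, this covers every connected quotient $G/H$ in which $G$ is an open subgroup of a real linear algebraic group and $H$ is the intersection of $G$ with an algebraic subgroup. On an algebraic space we take the density to be semialgebraic, so that $j$ is semialgebraic too. We let $\|g\|$ be the larger of the operator norms of $g$ and $g^{-1}$. We use the following facts; see \cite{vdD} for the first three and \cite{CLR,CM} for the last.
\begin{enumerate}
\item[(S1)] Sets defined by first-order formulas from semialgebraic data are semialgebraic. A semialgebraic set differs from its interior by a null set. A semialgebraic map is $C^1$ outside a closed null set, and a semialgebraic function of one variable is eventually monotone.
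\item[(S2)] From each member of a semialgebraic family of nonempty sets one can select a point semialgebraically, in such a way that equal sets receive the same point.
\item[(S3)] The members of a semialgebraic family have a uniformly bounded number of connected components.
\item[(S4)] If $f(t,x)$ is semialgebraic and integrable in $x$ for each $t$, then $\int f(t,x)\dd x$ is a finite sum of products of globally subanalytic functions of $t$ and logarithms of positive such functions.
\end{enumerate}

\begin{lemma}\label{lem:proper}
Let a closed semialgebraic group $G\leq GL(n,\R)$ act smoothly and semialgebraically on a semialgebraic manifold $Z$. There is an invariant open set $\Omega\subseteq Z$ on which the action is proper and which contains almost every point with compact stabilizer.
\end{lemma}

\begin{proof}
The set $Z_c$ of points with compact stabilizer is semialgebraic. By (S2), there are semialgebraic maps $\tau$ and $\gamma$ such that $\tau(z)\in Gz$ depends only on the orbit and $\gamma(z)z=\tau(z)$. For $z\in Z_c$, let $r(z)$ be the maximum of $\|g\|$ on the stabilizer of $\tau(z)$. By (S1), $\gamma$ and $r$ are continuous on an open set $\Omega_0\subseteq Z_c$ with $Z_c\setminus\Omega_0$ null.

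Let $O\subseteq\Omega_0$ be compact. If $z,gz\in O$, then $\gamma(gz)g\gamma(z)^{-1}$ fixes $\tau(z)$, so $\|g\|$ is bounded in terms of $O$. Every compact subset of $\Omega=G\Omega_0$ is covered by finitely many translates of such a set $O$. The action on $\Omega$ is therefore proper.
\end{proof}

\section{Expressivity of $G$-equivariant convolutional neural networks}

We first show that convolutions into $\M$ can exist only if $\M$ has square-integrable overlaps. We then use RKH subspaces of $L^2(G,\C^n)$ to show that the same condition makes GCNNs universal. Lastly, we ask when a single layer is enough.

\subsection{Existence of convolutions}\label{subsec:vanishing}

Convolutions from a space with compact stabilizer are easily dealt with.

\begin{proposition}\label{prop:compact}
Let $K\leq G$ be compact. If there is a nonzero convolution from $G/K$ to $\M$, then $\M$ has square-integrable overlaps.
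\end{proposition}

\begin{proof}
The measure on $G/K$ is invariant. With $b=k(\cdot,eK)$, equation \eqref{eq:kernel} therefore gives $k(\cdot,gK)=\pi(g)b$. Thus $b$ is not almost everywhere zero, and $k_C(gK)=\langle1_C,\pi(g)b\rangle$. This function is in $L^2(G)$ by Lemma \ref{lem:convergence}, so Lemma \ref{lem:test} applies.
\end{proof}

Now consider a nonzero convolution from an arbitrary $\N$ to $\M$, and put
\begin{equation}
k^{(2)}(x,x')=\int_\N k(x,z)k(x',z)\dd z .
\end{equation}
Lemma \ref{lem:convergence} says that
\begin{equation}\label{eq:k2}
\int_C\int_Ck^{(2)}(x,x')\dd x\dd x'=\|k_C\|_2^2<\infty
\end{equation}
for every compact $C$.

We also need a local lower bound on $k$. Fix $x_0\in\M$. By transitivity, $k(x_0,\cdot)$ is not almost everywhere zero, so it is at least some $2\varepsilon>0$ on a compact set $D\subseteq\N$ of positive measure. By \eqref{eq:kernel}, we have $k(gx_0,\cdot)\geq\varepsilon$ on $gD$ for $g$ near $e$. Moreover, $|D\setminus gD|\to0$ as $g\to e$. Hence
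\begin{equation}\label{eq:lower}
\big|\{z\in D:k(x,z)<\varepsilon\}\big|\longrightarrow0\qquad\text{as }x\to x_0 .
\end{equation}

The first obstruction comes from a recurrence argument familiar from the Borel density theorem; compare \cite{Furstenberg}.

\begin{lemma}\label{lem:pairs}
Let $\M$ and $\N$ be algebraic, and let $G$ act on $\N$ with compact kernel. If there is a nonzero convolution from $\N$ to $\M$, then each $x_0\in\M$ has a neighborhood $U$ such that the joint stabilizer $G_{x,x'}$ is compact for almost all $(x,x')\in U\times U$.
\end{lemma}

\begin{proof}
By \eqref{eq:k2} and \eqref{eq:lower}, we have $0<k^{(2)}(x,x')<\infty$ for almost all $(x,x')$ near $(x_0,x_0)$. For such a pair, $\mu=k(x,z)k(x',z)\dd z$ is a finite nonzero measure on $\N$. By \eqref{eq:kernel}, each element of $G_{x,x'}$ multiplies $\mu$ by a constant. The constant is $1$, because total mass is preserved.

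Suppose that $G_{x,x'}$ is not compact. It has finite index in its real Zariski closure, and a non-compact real algebraic group contains a one-dimensional unipotent group or split torus \cite[\S24]{Borel}. Thus $G_{x,x'}$ contains a closed non-compact subgroup parametrized by a semialgebraic homomorphism $\alpha$ from $(\R,+)$ or $(\R_{>0},\times)$.

Poincar\'e recurrence for $\alpha(2)$ shows that, for $\mu$-almost every $z$, we have $\alpha(t_i)z\to z$ along a sequence $t_i\to\infty$. The coordinates of $t\mapsto\alpha(t)z$ are eventually monotone, so $\alpha(t)z\to z$ as $t\to\infty$. Then $\alpha(t')z=\lim_t\alpha(t')\alpha(t)z=z$ for every $t'$. The vector field generating $\alpha$ therefore vanishes on a set of positive measure. It is real analytic and $\N$ is connected, so it vanishes identically. This contradicts the compactness of the kernel of the action.
\end{proof}

To pass from this qualitative statement to an estimate, we use the area formula. Let $d=\dim\M$, write $X^\M$ for the vector field generated by $X\in\mathfrak g$, and set
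\begin{equation}
\mathcal P=\mathrm{span}\{X_1^\M\wedge\dots\wedge X_d^\M: X_1,\ldots,X_d\in\mathfrak g\}.
\end{equation}
This is a finite-dimensional space of real analytic $d$-vector fields. The density on $\M$ assigns a size $|p(z)|$ to each $p\in\mathcal P$ at each point $z$. The combination of a semialgebraic section, bounded multiplicity and a finite-dimensional space of Jacobians is adapted from \cite{KR}.

\begin{lemma}\label{lem:area}
Let $\M$ be algebraic and let $y_0\in\M$. Let $\gamma_t:\M\to G$ be a semialgebraic family of maps with $\gamma_t(y)y_0=y$. There is a constant $N$, independent of $t$, with the following property. For each $t$ there are elements $p_y\in\mathcal P$, defined and continuous in $y$ outside a closed null set, such that
\begin{equation}\label{eq:py0}
|p_y(y_0)|=j(\gamma_t(y),y_0)^{-1},
\end{equation}
and such that for all $z\in\M$ and all Borel functions $u\geq0$,
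\begin{equation}\label{eq:area}
\int_\M u(\gamma_t(y)z)\,j(\gamma_t(y),z)\,|p_y(z)|\dd y\leq N\int_\M u .
\end{equation}
\end{lemma}

\begin{proof}
The map $\gamma=\gamma_t$ is $C^1$ outside a closed null set. At a point $y$ outside that set, take a basis $v_1,\ldots,v_d$ of $T_y\M$ of unit volume. After enlarging the null set by (S1) and (S2), we may take the basis to be continuous in $y$. Put
\[
X_i=\gamma(y)^{-1}\mathrm d\gamma(v_i)\in\mathfrak g,\qquad p_y=X_1^\M\wedge\dots\wedge X_d^\M .
\]
The differential of $F_z(y)=\gamma(y)z$ sends $v_i$ to $\gamma(y)_*X_i^\M(z)$. So the Jacobian of $F_z$ at $y$ is $j(\gamma(y),z)|p_y(z)|$. Since $F_{y_0}$ is the identity, \eqref{eq:py0} follows.

A point at which the Jacobian is nonzero is isolated in its fiber. The fibers $\{y:\gamma_t(y)z=z'\}$ form a semialgebraic family in $(t,z,z')$, so by (S3) each has at most $N$ isolated points. The area formula now gives \eqref{eq:area}.
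\end{proof}

\begin{theorem}\label{thm:necessity}
Let $\M$ be an algebraic homogeneous space on which $G$ acts with compact kernel. If there is a nonzero convolution from $\M$ to $\M$, between any two bundles, then $\M$ has square-integrable overlaps.
\end{theorem}

\begin{proof}
We will find a set $U$ with nonempty interior such that
\begin{equation}\label{eq:goal}
\int_G(\pi(g)1_U)(x)\,(\pi(g)1_U)(x')\dd g\leq\mathrm{const}\cdot k^{(2)}(x,x'),\qquad x,x'\in\M.
\end{equation}
Integrating over $C\times C$ and using \eqref{eq:k2} then gives $\int_G\langle1_C,\pi(g)1_U\rangle^2\dd g<\infty$, and Lemma \ref{lem:test} finishes the proof.

\emph{Step 1: The choice of $U$.} By Lemmas \ref{lem:pairs} and \ref{lem:proper}, $G$ acts properly on a nonempty invariant open subset of $\M\times\M$. Pick $(x_0,y_0)$ in that subset, and let $L$ be the stabilizer of $y_0$. For every sufficiently small compact neighborhood $U$ of $x_0$, the set
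\[
B=\{l\in L: lU\cap U\neq\emptyset\}
\]
is compact. Note that $k$ may vanish near $(x_0,y_0)$.

Take $D$ and $\varepsilon$ as in \eqref{eq:lower}. A nonzero element of $\mathcal P$ vanishes only on a null set, so $p\mapsto\int_D|p|$ is a norm on $\mathcal P$. Since $\mathcal P$ is finite-dimensional, there is $\beta>0$ with
\[
|p(y_0)|+\sup_D|p|\leq\beta\int_D|p|,\qquad p\in\mathcal P.
\]
Fix a compact semialgebraic neighborhood $U$ of $x_0$ such that $B$ is compact and the measure in \eqref{eq:lower} is at most $1/(4\beta)$ for $x\in U$. If $x,x'\in U$, then $k(x,z)k(x',z)\geq\varepsilon^2$ for all $z\in D$ outside a set of measure at most $1/(2\beta)$. That set carries at most half of $\int_D|p|$. Hence
\begin{equation}\label{eq:remez}
\int_Dk(x,z)k(x',z)|p(z)|\dd z\geq\frac{\varepsilon^2}{2\beta}|p(y_0)|,\qquad x,x'\in U,\ p\in\mathcal P .
\end{equation}

\emph{Step 2: One translate through each point.} For arbitrary $x,x'\in\M$, put
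\[
w(g)=\frac{(\pi(g)1_U)(x)\,(\pi(g)1_U)(x')}{j(g,y_0)} .
\]
The set where $w>0$ is closed, and $w$ is continuous on it. If $w(g)>0$ and $w(gl)>0$ with $l\in L$, then $g^{-1}x\in U\cap lU$, so $l\in B$. It follows that $w$ attains its maximum on each coset $\{g:gy_0=y\}$. By (S2), we can select a maximizer $\gamma(y)$ that depends semialgebraically on $(x,x',y)$. The function $l\mapsto w(\gamma(y)l)$ is supported in $B$ and is at most $w(\gamma(y))$. Thus \eqref{eq:qif} gives
\begin{equation}\label{eq:step2}
\int_G(\pi(g)1_U)(x)\,(\pi(g)1_U)(x')\dd g\leq|B|\int_\M w(\gamma(y))\dd y,
\end{equation}
where $|B|$ is the Haar measure of $B$ in $L$.

\emph{Step 3: Comparison with the kernel.} Apply Lemma \ref{lem:area} with parameter $t=(x,x')$ and with $u(z)=k(x,z)k(x',z)$. By \eqref{eq:kernel},
\[
u(gz)j(g,z)=j(g^{-1},x)^{1/2}j(g^{-1},x')^{1/2}\,k(g^{-1}x,z)\,k(g^{-1}x',z).
\]
Let $g=\gamma(y)$. If $w(g)>0$, then $g^{-1}x,g^{-1}x'\in U$, so \eqref{eq:remez} and \eqref{eq:py0} yield
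\[
\int_Du(gz)j(g,z)|p_y(z)|\dd z\geq\frac{\varepsilon^2}{2\beta}\,w(g).
\]
This inequality is trivial if $w(g)=0$. Integrate it in $y$ and use \eqref{eq:area} for each $z\in D$:
\[
\frac{\varepsilon^2}{2\beta}\int_\M w(\gamma(y))\dd y\leq N|D|\,k^{(2)}(x,x').
\]
Together with \eqref{eq:step2}, this proves \eqref{eq:goal}.
\end{proof}

\begin{remark}
Algebraicity cannot be dropped. If $\Gamma$ is a cocompact lattice in $G=SL(2,\R)$, the constant kernel defines a convolutional layer on $\M=G/\Gamma$, but the overlap function $c_\M$ is a nonzero constant.
\end{remark}

\subsection{RKHS and universality}\label{subsec:universal}

For a tuple $b=(b_1,\ldots,b_n)$ in $L^2(E_\sigma)$, define the \emph{lift} and the \emph{projection}
\begin{equation}
(A_bs)(g)=\big(\langle s,\pi(g)b_i\rangle\big)_{i=1}^n,\qquad (S_bF)(x)=\sum_{i=1}^n\int_GF_i(g)(\pi(g)b_i)(x)\dd g .
\end{equation}
Both are given by kernels in the sense of \eqref{eq:kernel}. The lift is always a convolution from $\M$ to $G$. We call $b$ \emph{bounded} if $A_b$ is a bounded operator into $L^2(G,\C^n)$. By Lemma \ref{lem:convergence}, the projection is a convolution if and only if each function $\langle1_C,\pi(\cdot)|b_i|\rangle$ is in $L^2(G)$.

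As in \cite{A}, a \emph{left-invariant RKH subspace} of $L^2(G,\C^n)$ is a closed left-invariant subspace of functions on which point evaluations are bounded. The spectral argument below is standard in the theory of admissible vectors \cite{Fuhr}.

\begin{proposition}\label{prop:RKHS}
Suppose that $\M$ has square-integrable overlaps. Then bounded vectors are dense in $L^2(E_\sigma)$. Moreover, for every compact $Q\subset L^2(E_\sigma)$ and $\varepsilon>0$, there are $n$-tuples $a,b$ and a left-invariant RKH subspace $\mathcal H\subseteq L^2(G,\C^n)$ such that:
\begin{enumerate}
\item[(i)] $A_a$ is a convolutional layer that maps into $\mathcal H$.
\item[(ii)] The orthogonal projection $\Pi$ onto $\mathcal H$ is a convolutional layer.
\item[(iii)] $S_b$ is a convolution, and it maps $\mathcal H$ boundedly into $L^2(E_\sigma)$.
\item[(iv)] $P=S_bA_a$ is an orthogonal projection, and $\|Ps-s\|<\varepsilon$ for all $s\in Q$.
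\end{enumerate}
\end{proposition}

\begin{proof}
Choose $b_1,\ldots,b_n\in\Gamma_c(E_\sigma)$ such that each point of $Q$ is within $\varepsilon/2$ of some $b_i$. By hypothesis, $S_b$ is a convolution. Give $A_b$ the domain $\{s:A_bs\in L^2\}$. This domain contains $\Gamma_c(E_\sigma)$, again by hypothesis. The operator $A_b$ is closed, because convergence of $s$ implies pointwise convergence of $A_bs$. Thus $\theta=A_b^*A_b$ is positive and self-adjoint, and it commutes with $\pi$.

Let $P$ be the spectral projection of $\theta$ for the interval $[1/R,R]$. Each $b_i$ is orthogonal to $\ker\theta=\ker A_b$, so $Pb_i\to b_i$ as $R\to\infty$. For large $R$ we get the estimate in (iv). Since $A_{Pb}=A_bP$ is bounded, we also see that bounded vectors are dense.

Let $\mathcal H$ be the range of $A_bP$. For $s=Ps$ we have $\|s\|\leq R^{1/2}\|A_bs\|$ and $|(A_bs)(g)|\leq\|b\|\|s\|$. So $\mathcal H$ is a left-invariant RKH subspace. Statement (ii) follows as in the main theorem of \cite{A}: the bounded map $F\mapsto(\Pi F)(e)$ is integration against a square-integrable matrix function $\kappa$, and left-invariance gives $(\Pi F)(g)=\int\kappa(g^{-1}g')F(g')\dd g'$. Unimodularity is not needed here.

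Put $a_i=\theta^{-1}Pb_i$. Then $A_a=A_b\theta^{-1}P$, which proves (i). Finally, let $F=A_bs$ with $s=Ps$. For $s'\in\Gamma_c(E_\sigma)$, Fubini's theorem gives
\[
\langle S_bF,s'\rangle=\langle F,A_bs'\rangle=\langle\theta s,s'\rangle .
\]
Hence $S_bF=\theta s$ and $\|S_bF\|\leq R^{1/2}\|F\|$. This proves (iii) and the identity $S_bA_a=P$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\M$ be an algebraic homogeneous space on which $G$ acts with compact kernel, and let $E_\rho,E_\sigma$ be bundles over $\M$.
\begin{enumerate}
\item[(a)] Suppose that $\M$ has square-integrable overlaps. For every continuous $G$-equivariant map $\Phi:L^2(E_\rho)\to L^2(E_\sigma)$, every compact $Q\subset L^2(E_\rho)$ and every $\varepsilon>0$, there is a GCNN $\Psi$ with
\[
\sup_{s\in Q}\|\Phi(s)-\Psi(s)\|<\varepsilon .
\]
It consists of three convolutions and one pointwise ReLU network. If $\Phi$ is linear, two convolutions suffice, and one can arrange that $\|\Psi\|\leq\|\Phi\|$.
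\item[(b)] Suppose that $\M$ does not have square-integrable overlaps. Then every convolution from $\M$ to $\M$ is zero, and so is every convolution from $G/K$ to $\M$ with $K$ compact. In particular, every GCNN on $\M$ is zero.
\end{enumerate}
Part (a) holds for every Lie group $G$ and every closed subgroup $H$.
\end{theorem}

\begin{proof}
Part (b) is Theorem \ref{thm:necessity} together with Proposition \ref{prop:compact}.

For (a), apply Proposition \ref{prop:RKHS} to the compact set $\Phi(Q)$ with tolerance $\varepsilon/2$. If $\Phi$ is linear, take $\Psi=P\Phi=S_bA_{\Phi^*a}$. In general, we construct a bounded tuple $v=(v_1,\ldots,v_m)$ in $L^2(E_\rho)$ and a ReLU network $\nu:\C^m\to\C^n$, acting on real and imaginary parts, and set
\begin{equation}
\Psi(s)=S_b\,\Pi\,(\nu\circ A_vs).
\end{equation}
The operator $S_b\Pi$ is bounded and $S_b\Pi A_a=P$. So it suffices to approximate $A_a\Phi(s)$ by $\nu\circ A_vs$ in $L^2(G,\C^n)$, uniformly for $s\in Q$. As in \cite{KS,SII}, equivariance reduces this to a single function:
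\[
(A_a\Phi(s))(g)=\phi(\pi(g^{-1})s),\qquad\text{where }\phi(s)=\big(\langle\Phi(s),a_i\rangle\big)_{i=1}^n .
\]

Choose bounded unit vectors $v_1,v_2,\ldots$ with dense span in $L^2(E_\rho)$, and define the weaker norm $\|s\|_w=\sum_i2^{-i}|\langle s,v_i\rangle|$. On a $\|\cdot\|_w$-compact set, every $\|\cdot\|_w$-continuous function is a uniform limit of ReLU networks in finitely many of the variables $\langle s,v_i\rangle$. This follows from the Stone--Weierstrass theorem and the classical approximation theorem \cite{Leshno}. If $G$ is compact, we apply it to $\phi$ on $\pi(G)Q$ and are done.

Suppose that $G$ is not compact. Each $c_C$ is uniformly continuous and square-integrable, so it vanishes at infinity. By domination and density, so does every matrix coefficient of $\pi$. Consequently, the invariant vector $\Phi(0)$ is zero, and
\begin{equation}\label{eq:mixing}
\sup_{s\in Q}\|\pi(g^{-1})s\|_w\longrightarrow0\qquad\text{as }g\to\infty .
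\end{equation}
It follows that $\Sigma=\pi(G)Q\cup\{0\}$ is $\|\cdot\|_w$-compact. Each set $\{s\in\Sigma:\|s\|_w\geq\delta\}$ is contained in a norm-compact set, on which the two topologies agree.

Let $\chi$ be a nondecreasing Lipschitz function that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. By the preceding paragraph,
\[
\phi_\delta(s)=\chi(\|s\|_w/\delta)\,\phi(s)
\]
is $\|\cdot\|_w$-continuous on $\Sigma$. The $L^2(G)$-norm of $g\mapsto(\phi-\phi_\delta)(\pi(g^{-1})s)$ is continuous in $s$ and decreases to zero as $\delta\downarrow0$. By Dini's theorem, we may fix $\delta$ so that it is as small as we wish on all of $Q$. By \eqref{eq:mixing}, there is a compact $B\subset G$ such that $\phi_\delta(\pi(g^{-1})s)=0$ for $g\notin B$ and $s\in Q$.

Choose a ReLU network that approximates each real coordinate of $\phi_\delta$ within $\eta$ on $\Sigma$. Let $\nu$ be this network followed, in each real coordinate, by
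\[
t\mapsto\max(t-\eta,0)-\max(-t-\eta,0).
\]
On $\Sigma$, the result is within $2\eta$ of $\phi_\delta$ in each real coordinate, and it vanishes wherever $\phi_\delta$ does. The remaining $L^2$-error on $Q$ is therefore at most $2\eta(2n|B|)^{1/2}$, which tends to zero with $\eta$. Finally, $\nu$ is Lipschitz and $\nu(0)=0$, so the hidden features are square-integrable for every input.
\end{proof}

\subsection{Single convolutional layers}\label{subsec:single}

Theorem \ref{thm:main} approximates linear layers by passing through $G$. We now ask when this detour can be avoided. Say that \emph{convolutional layers are dense on $\M$} if every $G$-equivariant layer $\Phi$ between bundles over $\M$ is the strong limit of a sequence of convolutional layers of norm at most $\|\Phi\|$.

\begin{lemma}\label{lem:density}
Suppose that, for every bundle $E$ over $\M$, there is a dense $G$-invariant subspace $\mathcal D\subseteq L^2(E)$ of bounded vectors such that the operators $A_b^*A_a$, with $a,b\in\mathcal D$, lie in a $*$-algebra of convolutional layers. Then convolutional layers are dense on $\M$.
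\end{lemma}

\begin{proof}
By passing to $E=E_\rho\oplus E_\sigma$ and taking a corner, it suffices to approximate elements of the commutant $\pi(G)'$ on $L^2(E)$. Let $\mathcal W$ be the weakly closed span of the operators $A_b^*A_a$. A right translate of $A_a$ equals $A_{\pi(g)a}$. By the commutation theorem \cite{Takesaki}, the right translations span a weakly dense subspace of the commutant of the left regular representation. Hence $A_b^*T'A_a\in\mathcal W$ for every $T'$ in that commutant.

Let $T\in\pi(G)'$ and $b_1,\ldots,b_n\in\mathcal D$, and put $\theta=\sum_iA_{b_i}^*A_{b_i}$. Taking $T'=A_{b_i}TA_{b_l}^*$ and summing over $i,l$ gives $\theta T\theta\in\mathcal W$. Let $P$ be the spectral projection of $\theta$ for $[1/R,R]$. Replacing $T$ by $\theta^{-1}PT\theta^{-1}P$ gives $PTP\in\mathcal W$. As in Proposition \ref{prop:RKHS}, these projections $P$ approximate the identity strongly. Thus $\mathcal W=\pi(G)'$. Kaplansky's density theorem and the separability of $L^2(E)$ give the required sequence.
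\end{proof}

\subsubsection{Reductive groups}

We call $G\leq GL(n,\R)$ \emph{reductive} if it is conjugate to a group that is closed under transposition. Such a group is unimodular and has the rapid decay property \cite{Herz,CPS}: there is $r\geq0$ such that
\begin{equation}\label{eq:RD}
\|F*f\|_2\leq\mathrm{const}\cdot(1+\log R)^r\,\|F\|_2\|f\|_2
\end{equation}
whenever $f$ is supported in $\{g:\|g\|\leq R\}$. No reductivity is assumed of $H$ in the next theorem.

\begin{theorem}\label{thm:reductive}
Let $\M$ be an algebraic homogeneous space of a reductive group $G$ acting with compact kernel. The following are equivalent.
\begin{enumerate}
\item[(i)] There is a nonzero convolutional layer between some pair of bundles over $\M$.
\item[(ii)] $\M$ has square-integrable overlaps.
\item[(iii)] Convolutional layers are dense on $\M$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{thm:necessity} shows that (i) implies (ii). Approximating the identity shows that (iii) implies (i).

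Assume (ii), and let $C\subseteq\M$ be compact and semialgebraic. We first show that the tail
\[
\tau(R)=\int_{\|g\|>R}c_C(g)^2\dd g
\]
decays like a power of $R$. It is the integral of a semialgebraic function on $G\times C\times C$ with parameter $R$. Near infinity, globally subanalytic functions of one variable are convergent Puiseux series. So (S4) gives $\tau(R)=\sum_iu_i(R)(\log R)^i$ for large $R$, a finite sum with Puiseux coefficients. Thus $\tau$ is eventually zero, or is asymptotic to a multiple of $R^\alpha(\log R)^m$ with $m\geq0$. Since $\tau(R)\to0$, we conclude that $\tau(R)=O(R^{-\delta})$ for some $\delta>0$.

Split $c_C$ over the sets $2^i\leq\|g\|<2^{i+1}$ and apply \eqref{eq:RD} to each piece. As $\sum_i(1+i)^r2^{-i\delta/2}<\infty$, the map $F\mapsto F*c_C$ is bounded on $L^2(G)$. For $F\geq0$, Tonelli's theorem gives
\[
\|S_{1_C}F\|_2^2=\int_G\int_GF(g)F(g')c_C(g^{-1}g')\dd g\dd g'=\langle F*c_C,F\rangle .
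\]
Therefore $S_{1_C}$ and its adjoint $A_{1_C}$ are bounded.

Take $\mathcal D=\Gamma_c(E)$. Any $a,b\in\mathcal D$ are pointwise dominated by a multiple of some such $1_C$, so they are bounded vectors. The operator $A_b^*A_a$ has the kernel
\begin{equation}\label{eq:averaged}
\kappa(x,y)=\int_G(\pi(g)b)(x)\otimes(\pi(g)a)(y)^*\dd g,
\end{equation}
whose norm is dominated by a multiple of the kernel of $S_{1_C}A_{1_C}$. The convolutional layers for which $\|\kappa\|$ defines a bounded operator on $L^2(\M)$ form a $*$-algebra, by Fubini's theorem. Lemma \ref{lem:density} now gives (iii).
\end{proof}

Suppose that $H$ is also reductive, and let $\mathfrak a$ be a maximal split abelian subspace of $\mathfrak h$. For an $\mathfrak h$-module $V$ and $Y\in\mathfrak a$, let $\varrho_V(Y)$ be half the sum of the absolute values of the eigenvalues of $Y$ on $V$. For semisimple $G$, the representation $L^2(G/H)$ is tempered exactly when $\varrho_{\mathfrak h}\leq\varrho_{\mathfrak g/\mathfrak h}$ \cite[Theorem 4.1]{BK}. For algebraic reductive $G$ and $H$ with compact kernel, the overlaps are square-integrable exactly when this inequality is strict on $\mathfrak a\setminus\{0\}$; see \cite[Proposition 4.3]{BK} and \cite[Proposition 3.3]{MO}. Theorems \ref{thm:main} and \ref{thm:reductive} thus have the following consequence.

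\begin{corollary}\label{cor:BK}
Let $H\leq G$ be real algebraic reductive groups such that $G/H$ is connected and $G$ acts with compact kernel. If
\begin{equation}\label{eq:BK}
\varrho_{\mathfrak h}(Y)<\varrho_{\mathfrak g/\mathfrak h}(Y)\qquad\text{for all }Y\in\mathfrak a\setminus\{0\},
\end{equation}
then convolutional layers are dense on $G/H$ and GCNNs are universal. Otherwise, all convolutional layers and all GCNNs on $G/H$ are zero.
\end{corollary}

\begin{example}
Consider $SO(p+1,q)/SO(p,q)$ with $p,q\geq1$. A unit boost has $\varrho_{\mathfrak h}=p+q-2$ and $\varrho_{\mathfrak g/\mathfrak h}=1$. So convolutional layers are dense on the two-dimensional de Sitter and anti-de Sitter spaces, and there are none in any higher dimension.

On $SL(p+q,\R)/SO(p,q)$, the space of unimodular metrics of signature $(p,q)$, they are always dense. Indeed, the nonzero weights of $\mathfrak g/\mathfrak h$ are those of $\mathfrak h$ together with twice those of $\R^{p+q}$.
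\end{example}

\begin{example}
For $SL(3,\R)/SL(2,\R)$, the two sides of \eqref{eq:BK} are equal, so there are no nonzero convolutional layers. Nevertheless, $L^2(G/H)$ embeds in $L^2(G)$ \cite[Remark 3.4]{MO}. Being able to lift features to the group without loss is therefore not sufficient.
\end{example}

\begin{example}
Any two points of a flag manifold of a non-compact simple algebraic group are fixed by a nontrivial split torus, by the Bruhat decomposition. By Lemma \ref{lem:pairs} and Theorem \ref{thm:reductive}, projective spaces and conformal spheres fall under Theorem \ref{thm:main}(b).
\end{example}

\subsubsection{Affine groups}

Steerable CNNs are the case $\M=\R^d$ and $G=\R^d\rtimes H$. We take $H\leq GL(d,\R)$ to be closed and semialgebraic, with left Haar measure.

\begin{theorem}\label{thm:affine}
The $G$-space $\R^d$ has square-integrable overlaps if and only if
\begin{equation}
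I_1=\int_H\det(1+hh^T)^{-1/2}\dd h<\infty .
\end{equation}
Convolutional layers are dense on $\R^d$ if the stronger condition
\begin{equation}
I_2=\int_H\int_H\det(1+h_1h_1^T+h_2h_2^T)^{-1/2}\dd h_1\dd h_2<\infty
\end{equation}
holds.
\end{theorem}

\begin{proof}
Left Haar measure on $G$ is proportional to $|\det h|^{-1}\dd v\dd h$. The unitary Fourier transform of $\pi(v,h)b$ is $|\det h|^{1/2}e^{-iv\cdot\eta}\sigma(h)\hat b(h^T\eta)$. With a suitable normalization, Plancherel's theorem in $v$ gives
\begin{equation}\label{eq:multiplier}
\begin{aligned}
\langle A_as,A_bs'\rangle&=\int_{\R^d}\langle m_{b,a}(\eta)\hat s(\eta),\hat s'(\eta)\rangle\dd\eta,\\
m_{b,a}(\eta)&=\int_H\sigma(h)\hat b(h^T\eta)\otimes\big(\sigma(h)\hat a(h^T\eta)\big)^*\dd h .
\end{aligned}
\end{equation}
For $a=b$ and $s=s'$ this is an identity in $[0,\infty]$. In general it is valid when $A_as$ and $A_bs'$ are square-integrable.

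Let $\xi(x)=e^{-|x|^2/2}$ and $W(\eta)=m_{\xi,\xi}(\eta)=\int_He^{-|h^T\eta|^2}\dd h$. Gaussian integration gives
\begin{equation}\label{eq:gauss}
\|A_\xi\xi\|_2^2=\int W\xi^2=\mathrm{const}\cdot I_1,\qquad\|W\xi\|_2^2=\mathrm{const}\cdot I_2 .
\end{equation}
Each $1_C$ is dominated by a multiple of $\xi$. Conversely, $\xi$ is dominated by a sum of translates of the indicator function of a cube, with summable coefficients. By \eqref{eq:multiplier}, translating $b$ or $s$ does not change $\|A_bs\|_2$. This proves the first assertion.

Now suppose that $I_2<\infty$. Then $W$ is finite almost everywhere. The integrand defining $W(\eta)$ is left-invariant under the stabilizer of $\eta$ for the action $\eta\mapsto h^{-T}\eta$. So almost every such stabilizer is compact. By Lemma \ref{lem:proper}, this action is proper on an invariant open set $\Omega$ of full measure. Let
\[
\mathcal D=\{b:\hat b\in C_c^\infty(\Omega,V_\sigma)\},
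\]
a dense $G$-invariant subspace of $L^2(E_\sigma)$.

For compact $O\subset\Omega$, each nonempty set $\{h:h^T\eta\in O\}$ lies in a left translate of the compact set $\{h:h^TO\cap O\neq\emptyset\}$. Hence $m_{b,a}$ is bounded for $a,b\in\mathcal D$, and by properness it is smooth on $\Omega$. Thus $\mathcal D$ consists of bounded vectors and is preserved by each $A_b^*A_a$. Since $TA_b^*A_a=A_{Tb}^*A_a$ for $T\in\pi(G)'$, these operators span a $*$-algebra.

It remains to show that the kernel \eqref{eq:averaged} defines a convolution. Its norm $k$ satisfies $k_C\leq S_{|a|}A_{|b|}1_C$. Being Schwartz functions, $a$ and $b$ are pointwise dominated by sums of translates of $\xi$ with summable coefficients. So it is enough to bound $\|S_{\xi'}A_{\xi''}\xi\|_2$ uniformly over translates $\xi',\xi''$ of $\xi$. If the integration over $H$ is restricted to a compact set, $S_{\xi'}A_{\xi''}$ becomes a Fourier multiplier of modulus at most $W$. By monotone convergence,
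\[
\|S_{\xi'}A_{\xi''}\xi\|_2\leq\|W\xi\|_2<\infty .
\]
Thus $S_{|a|}A_{|b|}1_C\in L^2(\R^d)$. By Lemma \ref{lem:convergence} and Fubini's theorem, $A_b^*A_a$ is a convolutional layer, and Lemma \ref{lem:density} applies.
\end{proof}

\begin{example}\label{ex:spacetime}
On the Minkowski plane, light-cone coordinates give $H=\{\mathrm{diag}(e^t,e^{-t})\}$. The integrand of $I_2$ is at most $e^{-\max(|t_1|,|t_2|)}$, so convolutional layers are dense. In each of the following cases, by contrast, $I_1=\infty$ and every GCNN is zero.
\begin{enumerate}
\item[(i)] $H$ contains a scalar $t\in(0,1)$, as for the similarity and affine groups. The integrand of $I_1$ does not decrease when $h$ is multiplied by $t$.
\item[(ii)] $H$ consists of the rotations and Galilean boosts $v\in\R^{d-1}$, where $d\geq2$. The integrand is comparable to $(1+|v|)^{-1}$.
\item[(iii)] $H=SL(d,\R)$ with $d\geq2$, or $H$ is open in $O(p,q)$ with $p,q\geq1$ and $p+q\geq3$. A nonempty open set of frequencies has non-compact stabilizers, and $W=\infty$ on that set.
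\end{enumerate}
There is no shortage of equivariant layers in the Minkowski case: every bounded function of the wave operator is one.
\end{example}

Lorentz-equivariant networks use tensor and spinor fields, whose representations are not unitary \cite{Zhdanov,Garbarz}. This does not remove the obstruction.

\begin{corollary}
Let $p,q\geq1$ and $d=p+q\geq3$. Let $\rho,\sigma$ be arbitrary finite-dimensional complex representations of $H=\mathrm{Spin}^+(p,q)$. Suppose that $\kappa:\R^d\to\mathrm{Hom}(V_\rho,V_\sigma)$ is Borel and satisfies $\kappa(hx)=\sigma(h)\kappa(x)\rho(h)^{-1}$. If $\int\kappa(y-x)s(y)\dd y$ converges absolutely almost everywhere for each $s\in L^2(\R^d,V_\rho)$, then $\kappa=0$ almost everywhere.
\end{corollary}

\begin{proof}
The function $k(x)=\inf_h\|\kappa(hx)\|$ is $H$-invariant. It is Borel, since the infimum can be taken over a countable dense set. It is dominated by $\|\kappa\|$, so it defines a scalar convolution. By Example \ref{ex:spacetime}(iii), $k=0$ almost everywhere.

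The $H$-action on $\mathrm{Hom}(V_\rho,V_\sigma)$ extends to $\mathrm{Spin}(d,\C)$. If $x$ is not a null vector, then $\kappa(x)$ is fixed by a copy of $\mathrm{Spin}(d-1,\C)$, a reductive subgroup of finite index in its normalizer. By Luna's criterion \cite{Luna}, a vector fixed by such a subgroup has a closed orbit. Hence $k(x)=0$ implies $\kappa(x)=0$.
\end{proof}

Our last example shows that Theorem \ref{thm:reductive} fails for non-reductive groups, so the lift in Theorem \ref{thm:main} cannot be avoided in general.

\begin{example}\label{ex:lifting}
Let $H=SL(2,\R)$ act by left multiplication on the space $\R^6$ of $2\times3$ matrices. If $h$ has singular values $e^{\pm t}$ with $t\geq0$, the integrand of $I_1$ is comparable to $e^{-3t}$, and Haar measure has radial density $\sinh2t$. So $I_1<\infty$ and GCNNs are universal. We claim that every convolution from $\R^6$ to itself is nevertheless zero.

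The norm of its kernel has the form $k(y-x)$ with $k$ invariant under $H$. By Lemma \ref{lem:convergence},
\begin{equation}\label{eq:cubes}
\sum_J\Big(\int_Jk\Big)^2<\infty,
\end{equation}
where $J$ runs over the unit lattice cubes. A matrix of rank two with rows $x_1,x_2\in\R^3$ is determined up to $H$ by $x_1\times x_2$. If $k$ is not almost everywhere zero, it therefore dominates a positive multiple of $1_D(x_1\times x_2)$ for some compact $D\subset\R^3\setminus\{0\}$ of positive measure.

Write $x_2=\alpha x_1/|x_1|+u$ with $u\perp x_1$, and consider the region
\[
R\leq|x_1|\leq2R,\qquad|\alpha|\leq R,\qquad x_1\times u\in D .
\]
Its volume is $2R^2\int_{S^2}\mathrm{area}(D\cap\omega^\perp)\dd\omega$, a positive multiple of $R^2$. In this region $u$ is bounded, and the map $(x_1,\alpha)\mapsto\alpha x_1/|x_1|$ is Lipschitz uniformly in $R\geq1$. So the region meets $O(R^4)$ cubes. By the Cauchy--Schwarz inequality, these cubes contribute at least a fixed positive amount to \eqref{eq:cubes}. The regions with $R=4,4^2,\ldots$ meet disjoint sets of cubes, which is a contradiction.
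\end{example}

\section{Discussion}\label{sec:discussion}

We have shown that the expressivity of GCNNs on an algebraic homogeneous space is governed by the square-integrability of overlaps, a condition strictly weaker than compactness of the stabilizer. When it holds, the RKH subspaces of \cite{A} supply enough convolutions to make networks universal. When it fails, there is no convolution to build a network from. For reductive groups, the same condition decides whether convolutional layers are dense among all equivariant layers.

The vanishing results concern exact equivariance and Lebesgue integrals that converge on all square-integrable inputs, which is the setting of \cite{A}. They do not exclude Fourier multipliers, differential operators \cite{JW}, weakly convergent formulas such as wavelet inversion, or truncated kernels that are only approximately equivariant. They show that on spaces such as Minkowski spacetime, some departure of this kind is unavoidable.

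Two questions are left open. For non-reductive groups, we do not have an exact criterion for the density of single layers, and Example \ref{ex:lifting} shows that it differs from the criterion for networks. Also, Definition \ref{def:GCNN} allows no hidden space with non-compact stabilizer other than $\M$ itself. Lemma \ref{lem:pairs} rules out all algebraic hidden spaces with compact kernel when $\M$ is a flag manifold or a Minkowski space of dimension at least three, but we do not know whether such spaces can help in general.

\end{document}
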